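\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\P}{\mathbf P}
\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\var}{Var}
\allowdisplaybreaks

\title{Optimal testing of the drift parameter sign for the fractional
Ornstein--Uhlenbeck process with unknown Hurst parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fractional Ornstein--Uhlenbeck process with drift parameter $\theta$ is
observed up to time $T$, continuously or with a fixed step. We prove that, in
testing $\theta\le0$ against $\theta>0$ at level $\alpha$, the smallest possible
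probability of a type II error is asymptotic to $\Lambda e^{-\theta T}$, and we
compute $\Lambda$. A single test attains this bound at every alternative. It uses
neither the Hurst parameter $H\in(0,1)$ nor the noise intensity, and its level is
guaranteed for finite $T$. The error of the test of Kukush, Mishura and Ralchenko
is larger by a factor of order $T^H$. When the parameters of the noise are known,
the optimal test can also be made unbiased.
\end{abstract}

\section{Introduction}

Let $B^H=\{B^H_t,t\in\R\}$ be a continuous fractional Brownian motion with Hurst
parameter $H\in(0,1)$, normalized by $\E(B^H_t-B^H_u)^2=|t-u|^{2H}$. The
\emph{fractional Ornstein--Uhlenbeck process} \cite{CKM} is the solution of
\begin{equation}\label{eq:sde}
X_t=x_0+\theta\int_0^tX_u\,du+\sigma B^H_t,\qquad t\ge0,
\end{equation}
where $x_0\in\R$ is given. We write $\P_\nu$ for its law, where
$\nu=(\theta,H,\sigma)\in\Theta=\R\times(0,1)\times(0,\infty)$. The data are
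$X_t$, $t\in\T\cap[0,T]$, with $T\in\T$. Here either $\T=[0,\infty)$
(\emph{continuous case}) or $\T=\{0,1,2,\dots\}$ (\emph{discrete case}). By
self-similarity, any fixed sampling step reduces to step one. The problem is to
test $H_0\colon\theta\le0$ against $H_1\colon\theta>0$ at a level
$\alpha\in(0,1)$.

Moers \cite{Moers} treated this problem for known $H\ge1/2$ by an asymptotic test
based on a continuous record. Tanaka \cite{Tanaka13,Tanaka15} studied tests of
$\theta=0$ built on the maximum likelihood estimator (MLE) of \cite{KB,TV}.
Kukush, Mishura and Ralchenko \cite{KMR} covered every known $H\in(0,1)$, with
$\sigma=1$. Their test amounts to rejecting $H_0$ when
\begin{equation}\label{eq:KMR}
|X_T|>k^0_T,\qquad\text{where}\quad
\P_{(0,H,\sigma)}\big(|X_T|>k_T^0\big)=\alpha,
\end{equation}
and their main theorem says that this level $\alpha$ test is unbiased and
consistent. Later work includes the limit theory for estimators in the explosive
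fractional model \cite{JPXYY} and, for autoregressions, tests whose asymptotic
size is correct uniformly in the root \cite{MP}.

Rates of decrease of the error probabilities of Neyman--Pearson tests between two
simple hypotheses were found by Gapeev and K\"uchler \cite{GK} for Brownian noise
and by Bishwal \cite{Bishwal} for fractional noise. For $H=1/2$, $x_0=0$ and
$\theta>0$, Bercu, Coutin and Savy \cite{BCS} obtained sharp large deviations of
the MLE. Its rate function equals $\theta$ on the whole interval
$(-\theta,\theta)$, and it has the wrong sign with probability asymptotic to
$2\sqrt{\theta T/\pi}\,e^{-\theta T}$. These results do not say how small the type
II error can be when the level is imposed on the composite hypothesis
$\theta\le0$, or whether one test can be best for all $\theta>0$. We know of no
earlier answer to these questions, and of no consistent test of the sign whose
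level is guaranteed for finitely many observations when $H$ is unknown.

In the present paper we obtain the following results, in both observation schemes
and for all $H\in(0,1)$. Every level $\alpha$ test, even one designed for the true
$(\theta,H,\sigma)$, has type II error at least $(\Lambda+o(1))e^{-\theta T}$,
with an explicit constant $\Lambda$ (Theorem~\ref{th:lower}). Our main result,
Theorem~\ref{th:main}, gives a test that attains this bound at every alternative
without using $\theta$, $H$ or $\sigma$. Its level is at most $\alpha$ for every
$T\ge8$, over all $\theta\le0$, $H\in(0,1)$ and $\sigma>0$. Thus it is
asymptotically uniformly most powerful in a strong sense: at each alternative the
\emph{ratio} of its type II error to the smallest possible one tends to $1$. For
the test \eqref{eq:KMR} this ratio grows like $T^H$.

In the setting of \cite{KMR}, where $H$ and $\sigma$ are known, we modify the test
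so that it is also strictly unbiased and, up to a factor $1+o(1)$ uniform in
$\theta>0$, never worse than \eqref{eq:KMR} (Theorem~\ref{th:unbiased}). We also
get consistent tests of $\theta\ge0$ against $\theta<0$ and of $\theta=0$ against
$\theta\ne0$, again for unknown $H$ and $\sigma$ (Theorem~\ref{th:other}). In
\cite{KMR} the first of these problems required a gap between the hypotheses, and
the second was not covered.

The starting point is that the hardest null value to distinguish from $\theta>0$
is $-\theta$, rather than the boundary point $0$. The likelihood ratio of these two
values is $e^{-\theta T}$ times a factor that depends essentially only on the two
ends of the path. For $H=1/2$ this is a familiar consequence of Girsanov's formula
(cf.\ \cite[Appendix~A]{BCS}). To deal with the unknown parameters we test each
null point that lies in an exact confidence set. This general device is due to
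Dufour \cite{Dufour} and Berger and Boos \cite{BB}. The main work is to show that
it costs nothing on an event of probability of order $e^{-\theta T}$, although the
parameter set is not compact.

Section~\ref{sec:main} contains the lower bound and the tests. Auxiliary results
are proved in the Appendix.

\section{Optimal testing of the drift parameter sign}\label{sec:main}

\subsection{Test statistic}

Put $c_H=\Gamma(2H+1)\sin(\pi H)/(2\pi)$ and
\[
\psi_\nu(\lambda)=\frac{\sigma^2c_H|\lambda|^{1-2H}}{\theta^2+\lambda^2},\qquad
f_\nu(\lambda)=\sum_{l\in\mathbb Z}\psi_\nu(\lambda+2\pi l).
\]
For $\theta\ne0$ let $Y=\{Y_t,t\in\R\}$ be the centered stationary Gaussian process
with covariance $r_\nu(t)=\int_\R e^{i\lambda t}\psi_\nu(\lambda)\,d\lambda$. In
particular, $r_\nu(0)=\sigma^2H\Gamma(2H)|\theta|^{-2H}$. The law of $Y$ is the
same for $\theta$ and $-\theta$. By Lemma~\ref{l:repr}, for either sign of
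$\theta$,
\begin{equation}\label{eq:repr}
\{X_t,\,t\ge0\}\overset{d}{=}\big\{Y_t+(x_0-Y_0)e^{\theta t},\,t\ge0\big\}.
\end{equation}

Let $h_t=e^{-|\theta|t}$, and let $(Jx)_t=x_{T-t}$ be the reversal of a path $x$.
For a finite set $F$ with $0\in F\subset\T\cap[0,T]$ put
$\Sigma=(r_\nu(t-t'))_{t,t'\in F}$, $x_F=(x_t)_{t\in F}$ and
\[
\kappa_{\nu,F}=\big(h_F^\top\Sigma^{-1}h_F\big)^{1/2},\qquad
\ell_{\nu,F}(x)=\frac{h_F^\top\Sigma^{-1}x_F}{\kappa_{\nu,F}},\qquad
W_{\nu,F}(x)=\ell_{\nu,F}(Jx)^2-\ell_{\nu,F}(x)^2 .
\]

Throughout, $\nu_+=(a,H_*,\sigma_*)$ with $a>0$ is an arbitrary fixed alternative,
and $\nu_-=(-a,H_*,\sigma_*)$. Unless another parameter is indicated, the symbols
$Y$, $h$, $r$, $f$, $\kappa_F$, $\ell_F$, $W_F$ refer to $\nu_\pm$, and $p$ is the
density of $\mathcal N(0,r(0))$. Positive constants $C,c$ may depend on $\alpha$,
$x_0$ and $\nu_+$, but not on $T$.

\begin{lemma}\label{l:LR}
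If $F=T-F$, then the likelihood ratio of $\P_{\nu_+}$ to $\P_{\nu_-}$ for the
observation $X_F$ equals $e^{-aT}\exp\{W_F(X)/2\}$.
\end{lemma}
\begin{proof}
Write $\langle x,y\rangle=x^\top\Sigma^{-1}y$ on $\R^F$, let $\|\cdot\|$ be the
corresponding norm, and put $e_\pm=(e^{\pm at})_{t\in F}$. Let $p_F$ be the density
of $Y_F$. Each $y\in\R^F$ is uniquely $x+ue_\pm$, where $u\in\R$ and $x$ has the
value $x_0$ at time $0$. This change of variables has Jacobian $1$. By
\eqref{eq:repr}, the density of $(X_t)_{t\in F\setminus\{0\}}$ under $\P_{\nu_\pm}$
is
\[
\int_\R p_F(x+ue_\pm)\,du=p_F(x)\,\frac{\sqrt{2\pi}}{\|e_\pm\|}
\exp\Big\{\frac{\langle x,e_\pm\rangle^2}{2\|e_\pm\|^2}\Big\}.
\]
Since $r$ is even, $J$ is an isometry. It remains to note that $e_-=h_F$ and
$e_+=e^{aT}Je_-$.
\end{proof}

Let $\kappa=\sup\kappa_F$, over all finite $F\subset\T$ containing $0$. By
Lemma~\ref{l:proj}, $1\le\kappa^2r(0)<\infty$. Lemma~\ref{l:kappa} gives $\kappa$
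explicitly; in the continuous case $\kappa^2r(0)=1/\sin(\pi H_*)$. Let
\[
W=Z^2-U^2,\qquad Z\sim\mathcal N(0,1),\quad
U\sim\mathcal N\big(\kappa x_0,\ \kappa^2r(0)-1\big),
\]
with $Z$ and $U$ independent. The distribution function of $W$ is continuous, and
it is strictly increasing where it is positive. So there is a unique $q$ with
$\P(W\le q)=1-\alpha$.

We call a family $F=F_T$ of sets as above \emph{admissible} if
$\operatorname{dist}(t,F_T)\to0$ as $T\to\infty$, for each $t\in\T$.

\begin{lemma}\label{l:limit}
For an admissible family, $W_F(X)$ converges in law to $W$ under $\P_{\nu_-}$. More
precisely, the Gaussian vector $(\ell_F(JX),\ell_F(X))$ converges in law to $(Z,U)$.
\end{lemma}
\begin{proof}
Take $X=Y+(x_0-Y_0)h$ and apply Lemma~\ref{l:proj}. In $L^2$,
\[
\ell_F(X)=\ell_F(Y)+(x_0-Y_0)\kappa_F\to\xi/\kappa+(x_0-Y_0)\kappa .
\]
The limit has the law of $U$, because $\E\xi^2=\kappa^2$ and $\E\xi Y_0=1$. Further,
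$\ell_F(JX)=\ell_F(JY)+(x_0-Y_0)\ell_F(Jh)$. The last term tends to $0$ in $L^2$.
The variable $\ell_F(JY)$ is standard normal and tends to $0$ weakly in $L^2$, so
its covariance with $\ell_F(X)$ tends to $0$.
\end{proof}

\subsection{Lower bound for the probability of a type II error}

Define
\begin{equation}\label{eq:Lambda}
\Lambda=\E\big[e^{W/2}\ind_{W\le q}\big]
=\frac{2p(x_0)}{\kappa}\,\E\sqrt{(q+\tilde U^2)^+},\qquad
\tilde U\sim\mathcal N\Big(\frac{x_0}{\kappa r(0)},\ 1-\frac1{\kappa^2r(0)}\Big).
\end{equation}
To check the second equality, integrate over $Z$, which gives
$\sqrt{2/\pi}\,\E\big[e^{-U^2/2}\sqrt{(q+U^2)^+}\big]$. The law of $U$ weighted by
$e^{-U^2/2}$ is $\sqrt{2\pi}\,p(x_0)/\kappa$ times the law of $\tilde U$, as one sees
by completing the square.

Let $\Phi$ be the standard normal distribution function and
$z=\Phi^{-1}(1-\alpha/2)$. If $H_*=1/2$ and $x_0=0$, then $\Lambda=\sqrt{2/\pi}\,z$.
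In the continuous case with $x_0=0$ the constant depends only on $\alpha$ and $H_*$.

A test is a measurable function $\phi_T$ of the data with values in $[0,1]$, the
probability of rejection.

\begin{theorem}\label{th:lower}
If $\limsup_{T\to\infty}\E_{\nu_-}\phi_T\le\alpha$, then
$\liminf_{T\to\infty}e^{aT}\,\E_{\nu_+}(1-\phi_T)\ge\Lambda$.
\end{theorem}
\begin{proof}
In the discrete case let $F=\{0,\dots,T\}$. In the continuous case let
$F=\{jT2^{-i}\colon0\le j\le2^i\}$, and replace $\phi_T$ by its conditional
expectation given $X_F$ under $(\P_{\nu_+}+\P_{\nu_-})/2$. By martingale convergence
we can choose $i=i(T)$ with $2^i\ge T^2$ such that both error probabilities change
by at most $e^{-aT}/T$. In either case $F$ is admissible, $F=T-F$, and $\phi_T$ is a
function of $X_F$. By Lemma~\ref{l:LR},
\[
e^{aT}\E_{\nu_+}(1-\phi_T)=\E_{\nu_-}\big[(1-\phi_T)e^{W_F/2}\big]
\ge e^{q/2}\,\E_{\nu_-}(1-\phi_T)-\E_{\nu_-}\big(e^{q/2}-e^{W_F/2}\big)^+.
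\]
By Lemma~\ref{l:limit}, the lower limit of the right-hand side is at least
$e^{q/2}(1-\alpha)-\E(e^{q/2}-e^{W/2})^+=\Lambda$.
\end{proof}

\begin{remark}\label{r:KMR}
By \eqref{eq:repr}, under $\P_{\nu_+}$ the variable $e^{-aT}X_T$ is normal with mean
$x_0$ and variance tending to $r(0)$. Also $k_T^0\sim z\sigma_*T^{H_*}$. Hence the
type II error of the test \eqref{eq:KMR} is asymptotic to
$2p(x_0)z\sigma_*\,T^{H_*}e^{-aT}$.
\end{remark}

\subsection{Testing $H_0\colon\theta\le0$ against $H_1\colon\theta>0$ for unknown $H$ and $\sigma$}

For $T\ge8$ put
\begin{gather*}
n=\lfloor T\rfloor,\qquad s=\lceil T/2\rceil,\qquad m=\lceil\log T\rceil,\qquad
N=n-m-1,\qquad\eps=\frac{\alpha}{4m},\\
\delta=\Big(\frac{276(m+1)}{N\eps}\Big)^{1/2},\qquad
K=1+(6/\alpha)^{3/2},\qquad M=|x_0|+\frac{4m}{\sqrt\alpha}.
\end{gather*}
Let $F^0=\{0,1,\dots,m\}$ in the discrete case and
$F^0=\{j/m\colon0\le j\le m^2\}$ in the continuous case. This family is admissible.

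We first construct a confidence set. For a path $x$, $|\tau|\le1$ and $0\le j\le m$
let
\[
\eta_k=(1-\tau)(x_k-x_{k-1})-(1+\tau)(x_{k-1}-x_{k-2}),\qquad
\hat\gamma_j(\tau,x)=\frac1N\sum_{k=2}^{N+1}\eta_k\eta_{k+j}.
\]
The squared gain of this filter and the corresponding covariances are
\[
g_\tau(\lambda)=16\sin^2\tfrac\lambda2\,
\big(\sin^2\tfrac\lambda2+\tau^2\cos^2\tfrac\lambda2\big),\qquad
\gamma_j(\tau,\nu)=\int_{-\pi}^\pi\cos(j\lambda)\,g_\tau(\lambda)f_\nu(\lambda)\,d\lambda .
\]
For $\tau_\theta=\tanh(\theta/2)$ the filter annihilates constants and $e^{\theta t}$.
For $\nu\in\Theta$ define the set of paths
\[
G_\nu=\Big\{x\colon\max_{0\le j\le m}
\big|\hat\gamma_j(\tau_\theta,x)-\gamma_j(\tau_\theta,\nu)\big|
\le\delta\,\gamma_0(\tau_\theta,\nu)\Big\}.
\]
By Lemma~\ref{l:cover}, $\P_\nu(X\notin G_\nu)\le\eps$ for all $\nu\in\Theta$.

Call a null point $\nu$ \emph{regular} if $\theta<0$ and $r_\nu(0)\le m$. For
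$\theta<0$ let $q_{\nu,T}$ be the lower $(1-\alpha+3\eps)$-quantile of
$W_{\nu,F^0}(X)$ under $\P_\nu$. It is determined by an explicit bivariate normal
law. For $\theta\le0$ put
\[
A_\nu=\begin{cases}
G_\nu\cap\{|x_T|\le M\}\cap\{W_{\nu,F^0}(x)\le q_{\nu,T}\},&\text{if $\nu$ is regular},\\
G_\nu\cap\{|x_T|\le K|x_s|\},&\text{otherwise},
\end{cases}
\qquad\quad A=\bigcup_{\nu\in\Theta\colon\theta\le0}A_\nu .
\]
The set $A$ depends on finitely many coordinates of $x$. It is a projection of a Borel
set, and therefore is universally measurable.

\begin{algorithm}\label{alg:1}
To test $H_0\colon\theta\le0$ against $H_1\colon\theta>0$:
\begin{enumerate}
\item Find the points $\nu\in\Theta$ with $\theta\le0$ and $X\in G_\nu$.
\item For each of them check whether $X\in A_\nu$.
\item Accept $H_0$ if at least one point passes, that is, if $X\in A$. Otherwise
reject it.
\end{enumerate}
\end{algorithm}

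Let $\beta_T(\nu)=\P_\nu(X\in A)$. Let $\beta^*_T(\nu_+)$ be the infimum of
$\E_{\nu_+}(1-\phi)$ over all tests such that $\E_{(\theta,H_*,\sigma_*)}\phi\le\alpha$
for $\theta\le0$. These competing tests may depend on $\nu_+$.

\begin{theorem}\label{th:main}
In both the continuous and the discrete case, Algorithm~\ref{alg:1} has the following
properties.
\begin{enumerate}[(i)]
\item For all $T\ge8$, $\theta\le0$, $H\in(0,1)$ and $\sigma>0$, the probability of
rejection is at most $\alpha-\eps$.
\item For every $\nu_+=(a,H_*,\sigma_*)$ with $a>0$,
\[
\beta_T(\nu_+)\sim\beta_T^*(\nu_+)\sim\Lambda e^{-aT},\qquad T\to\infty .
\]
\item For fixed $H$ and $\sigma$, $\beta_T(\theta_T,H,\sigma)\to0$ whenever
$T\theta_T\to+\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\zeta=X_T-e^{\theta(T-s)}X_s$. We shall use the inclusion
\begin{equation}\label{eq:guard}
A\subset\{|x_T|\le M\}\cup\{|x_T|\le K|x_s|\}.
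\end{equation}

$(i)$ It suffices to bound $\P_\nu(X\notin A_\nu)$. If $\nu$ is regular, then
$|\E X_T|\le|x_0|$ and $\var X_T\le4r_\nu(0)\le4m$ by \eqref{eq:repr}. Chebyshev's
inequality gives $\P_\nu(|X_T|>M)\le\eps$, so
$\P_\nu(X\notin A_\nu)\le2\eps+(\alpha-3\eps)$. For the other null points,
$|X_T|>K|X_s|$ implies $|\zeta|\ge(K-1)|X_s|$. By Lemma~\ref{l:ratio} this has
probability at most $\alpha/2$, and $\eps+\alpha/2\le\alpha-\eps$.

$(ii)$ By $(i)$ and Theorem~\ref{th:lower}, it is enough to prove that
$\limsup e^{aT}\beta_T(\nu_+)\le\Lambda$.

\emph{Step 1: extracting the factor $e^{-aT}$.} Put
\[
V_t=Y_t+(x_0-Y_0)\frac{r(t)}{r(0)},\qquad d_t=e^{-a(T-t)}-e^{-aT}\frac{r(t)}{r(0)} .
\]
The Gaussian process $V$ is independent of $Y_0$ and has bounded mean and variance.
For $\theta=a$, the right-hand side of \eqref{eq:repr} equals $V+ud$ with
$u=(x_0-Y_0)e^{aT}$. Hence, for every measurable set $S$ of paths,
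\begin{equation}\label{eq:disint}
e^{aT}\,\P_{\nu_+}(X\in S)=\E\int_\R p\big(x_0-ue^{-aT}\big)\,\ind_S(V+ud)\,du .
\end{equation}
Let $I=\{u\colon V+ud\in A\}$. We have $d_T\to1$ and $|d_s|\le2e^{-a(T-s)}$. So
\eqref{eq:guard} shows that, for large $T$,
\[
I\subset[-R,R],\qquad R=2\big(M+|V_T|+K|V_s|\big),\qquad\E R^2\le Cm^2 .
\]

\emph{Step 2: discarding a small event.} Let $\Omega_T$ be the event of
Lemma~\ref{l:local}. Let $\Omega_T'$ be its intersection with the event that
$|Y_t|\le m$ for all $t\in F^0\cup(T-F^0)\cup\{s\}$. The complement of $\Omega_T'$ has
probability at most $CmT^{-1/2}+Cm^2e^{-cm^2}$. By the Cauchy--Schwarz inequality, its
contribution to \eqref{eq:disint} with $S=A$ is $O(m^{3/2}T^{-1/4})$, which tends to $0$.

\emph{Step 3: only points close to $\nu_-$ can accept.} We now work on $\Omega_T'$,
with $T$ large. All bounds below are uniform in the sample point and in $u\in I$. We
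have $R\le Cm$. Let $u\in I$, and choose a null point $\nu$ with $V+ud\in A_\nu$. Write
\[
V+ud=Y+y,\qquad y=(x_0-Y_0)\,r/r(0)+ud .
\]
The function $(1-e^{-i\lambda})f(\lambda)$ is bounded, so
$\sum_k(r(k)-r(k-1))^2<\infty$. Hence
$\sum_{k=1}^n(y_k-y_{k-1})^2\le Cm^2\le T^{1/2}$. Since $Y+y\in G_\nu$ and $\theta\le0$,
Lemma~\ref{l:local} gives $|\nu-\nu_-|\le CT^{-1/4}$. In particular $\nu$ is regular,
and so $W_{\nu,F^0}(V+ud)\le q_{\nu,T}$. On $F^0\cup(T-F^0)$ the path $V+ud$ is bounded
by $Cm$. Lemma~\ref{l:lip} therefore allows us to replace $\nu$ by $\nu_-$. With
$\ell=\ell_{F^0}$ we get
\begin{equation}\label{eq:W}
\big(\ell(JV)+u\,\ell(Jd)\big)^2-\big(\ell(V)+u\,\ell(d)\big)^2\le q+o(1).
\end{equation}

\emph{Step 4: the length of $I$.} We have $|d_t|\le2e^{-a(T-m)}$ on $F^0$, and
$Jd=h-e^{-aT}Jr/r(0)$. The bound on the coefficients of $\ell$ in Lemma~\ref{l:lip}
gives $|\ell(d)|\le Ce^{-aT/2}$, $|\ell(V)|\le Cm^C$ and
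$\ell(Jd)=\kappa_{F^0}+o(1)\to\kappa$. Thus \eqref{eq:W} confines $I$ to an interval of
length
\[
\frac{2+o(1)}{\kappa}\sqrt{\big(q+\ell(V)^2+o(1)\big)^+}.
\]
Moreover, $p(x_0-ue^{-aT})\to p(x_0)$ uniformly for $|u|\le Cm$. By Lemma~\ref{l:proj},
\[
\ell(V)=\ell(Y)+\frac{x_0-Y_0}{\kappa_{F^0}\,r(0)}\to
\frac\xi\kappa+\frac{x_0-Y_0}{\kappa\,r(0)}\quad\text{in }L^2,
\]
and the limit has the law of $\tilde U$. Now \eqref{eq:disint} and \eqref{eq:Lambda}
give $\limsup e^{aT}\beta_T(\nu_+)\le\Lambda$.

$(iii)$ For $\theta>0$ we have $\var X_T\ge\sigma^2T^{2H}$ by \eqref{eq:v1}, so
$\P_\nu(|X_T|\le M)\le M/(\sigma T^H)\to0$. The inequality $|X_T|\le K|X_s|$ implies
$|\zeta|\ge(e^{\theta(T-s)}-K)|X_s|$. For $\theta=\theta_T$ its probability tends to $0$
by Lemma~\ref{l:ratio}. It remains to use \eqref{eq:guard}.
\end{proof}

\begin{remark}
The rate $1/T$ in $(iii)$ cannot be improved. If a level $\alpha$ test has type II error
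$\beta$ at $\theta$, then the Kullback--Leibler divergence in Lemma~\ref{l:KL} is at
least $(1-\alpha)\log(1/\beta)-\log2$. So $\beta$ stays away from $0$ when $T\theta$ is
bounded. We do not claim that the power is optimal for alternatives of the exact order
$1/T$. The constants $\delta$, $K$, $M$ were chosen to keep the proofs short, and they
are conservative for moderate $T$.
\end{remark}

\subsection{Testing $H_0\colon\theta\le0$ against $H_1\colon\theta>0$ for known $H$ and $\sigma$}

In this subsection $H=H_*$ and $\sigma=\sigma_*$ are known, and we write $\P_\theta$. We
enlarge the rejection region \eqref{eq:KMR} by an event of vanishing $\P_0$-probability,
in the spirit of the power enhancement principle of Fan, Liao and Yao \cite{FLY}, and
then adjust the threshold.

\begin{algorithm}\label{alg:2}
Let $E=\{X\notin A,\ |X_s|\le m\}$.
\begin{enumerate}
\item Choose $k=k_T$ so that $\P_0(\{|X_T|>k\}\cup E)=\alpha$.
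\item Reject $H_0$ if $|X_T|>k$ or $E$ occurs. Otherwise accept it.
\end{enumerate}
\end{algorithm}

Such a $k$ exists by continuity, since $\P_0(E)<\alpha$ by Theorem~\ref{th:main}$(i)$.
Let $\pi_T(\theta)$ and $\pi^0_T(\theta)$ be the rejection probabilities of
Algorithm~\ref{alg:2} and of the test \eqref{eq:KMR}.

\begin{theorem}\label{th:unbiased}
\begin{enumerate}[(i)]
\item There is $T_0=T_0(\alpha,x_0,H,\sigma)$ such that for $T\ge T_0$ we have
$\pi_T(\theta)<\alpha$ for all $\theta<0$, $\pi_T(0)=\alpha$, and $\pi_T(\theta)>\alpha$
for all $\theta>0$.
\item For every $a>0$, $1-\pi_T(a)\sim\Lambda e^{-aT}$. In particular,
$(1-\pi_T(a))/(1-\pi_T^0(a))$ is of order $T^{-H}$.
\item $\displaystyle\limsup_{T\to\infty}\ \sup_{\theta>0}\
\frac{1-\pi_T(\theta)}{1-\pi_T^0(\theta)}\le1$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $\theta\ge-T^{-1/2}$, \eqref{eq:v1} and \eqref{eq:v2} give
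$v(\theta,s)\ge e^{-1}H\int_0^{\sqrt T}u^{2H-1}du=T^H/(2e)$. Hence
\[
\omega_T:=\sup_{\theta\ge-T^{-1/2}}\P_\theta(E)\le CmT^{-H/2}\to0 .
\]
Since $\alpha-\omega_T\le\P_0(|X_T|>k)\le\alpha$, we get $k\ge k_T^0$ and
$k\sim k_T^0\sim z\sigma T^H$.

$(i)$ Write $\pi_T=\pi^{(1)}+\pi^{(2)}$, where $\pi^{(1)}(\theta)=\P_\theta(|X_T|>k)$ and
$\pi^{(2)}(\theta)=\P_\theta(E\cap\{|X_T|\le k\})$. Put $\vartheta=\theta T$. By
\eqref{eq:v1}, $\pi^{(1)}=\Phi(\mu-y)+\Phi(-\mu-y)$ with
\[
y=\frac{k}{\sigma T^H\sqrt{v(\vartheta,1)}},\qquad
\mu=\frac{|x_0|}{\sigma T^H\sqrt{v(-\vartheta,1)}} .
\]
The derivatives in $\vartheta$ satisfy $y'<0$ and $\mu'\ge0$. Therefore
\[
\frac{d\pi^{(1)}}{d\vartheta}
=-y'\big(\Phi'(y-\mu)+\Phi'(y+\mu)\big)+\mu'\big(\Phi'(y-\mu)-\Phi'(y+\mu)\big)>0 .
\]
For large $T$ the first term is at least $c$ on $|\vartheta|\le1$, and the second is
nonnegative. So $\pi^{(1)}(\theta)-\pi^{(1)}(0)$ has the sign of $\theta$ and modulus at
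least $c\min\{1,|\vartheta|\}$. By Lemma~\ref{l:KL},
$|\sqrt{\pi^{(2)}(\theta)}-\sqrt{\pi^{(2)}(0)}|\le C|\vartheta|$. Thus, for
$\theta\ge-T^{-1/2}$,
\[
|\pi^{(2)}(\theta)-\pi^{(2)}(0)|\le\min\big\{\omega_T,\ 2C\sqrt{\omega_T}\,|\vartheta|\big\}
\le o(1)\min\{1,|\vartheta|\}.
\]
This proves the claim for $\theta\ge-T^{-1/2}$.

For $\theta<-T^{-1/2}$, \eqref{eq:v2} gives $v(\theta,T)\le2H\Gamma(2H)T^H$. So
$\pi^{(1)}(\theta)\le\E_\theta X_T^2/k^2\le CT^{-H}$, which is less than $\eps$ for large
$T$. Also $\pi^{(2)}(\theta)\le\alpha-\eps$ by Theorem~\ref{th:main}$(i)$.

$(ii)$ The acceptance region is contained in $A\cup S$, where
$S=\{|x_T|\le k,\ |x_s|>m\}$. Apply \eqref{eq:disint} to $S$. For large $T$ the set of
$u$ with $V+ud\in S$ has measure at most $4k$. It is empty unless
$|V_s|+2|d_s|(k+|V_T|)>m$. Since $k|d_s|\to0$, this event has probability at most
$Ce^{-cm^2}$. Hence $e^{aT}\P_a(X\in S)\le CT^He^{-c\log^2T}\to0$. The claims follow from
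$(i)$, Theorems~\ref{th:lower} and \ref{th:main}, and Remark~\ref{r:KMR}.

$(iii)$ We have $1-\pi_T(\theta)\le\P_\theta(|X_T|\le k)$. The density of $|X_T|$ at
$x>0$ is a decreasing function times $\cosh(\iota x)$, where
$\iota=|x_0|e^{\theta T}/(\sigma^2v(\theta,T))\le|x_0|/(\sigma^2T^{2H})$ by
\eqref{eq:v1}. Rescaling the variable of integration by $k/k_T^0\ge1$, we obtain
\[
\P_\theta(|X_T|\le k)\le\frac{k}{k_T^0}\cosh\Big(\frac{k|x_0|}{\sigma^2T^{2H}}\Big)\,
\P_\theta(|X_T|\le k_T^0).
\]
The factor on the right does not depend on $\theta$ and tends to $1$.
\end{proof}

\subsection{Testing the hypotheses $H_0\colon\theta\ge0$ and $H_0\colon\theta=0$}

Here $H$ and $\sigma$ are again unknown.

\begin{algorithm}\label{alg:3}
\begin{enumerate}
\item Accept $\theta\ge0$, against $\theta<0$, if and only if there is $\nu\in\Theta$
with $\theta\ge0$, $X\in G_\nu$ and $|X_T|\ge\alpha\sigma T^H/2$.
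\item Accept $\theta=0$, against $\theta\ne0$, if and only if there is $\nu\in\Theta$
with $\theta=0$ and $X\in A_\nu$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{th:other}
Both tests have level at most $\alpha$ for all $T\ge8$, $H\in(0,1)$ and $\sigma>0$. Both
are consistent against every alternative.
\end{theorem}
\begin{proof}
For $\theta\ge0$ we have $\var X_T\ge\sigma^2T^{2H}$. So the first test rejects with
probability at most $\eps+\alpha/\sqrt{2\pi}\le\alpha$. The level of the second test was
bounded in the proof of Theorem~\ref{th:main}$(i)$. Its consistency for $\theta>0$
follows from Theorem~\ref{th:main}$(ii)$.

Under $\P_{\nu_-}$ apply Lemma~\ref{l:local} with $y=(x_0-Y_0)h$. With probability
tending to $1$, every $\nu$ with $X\in G_\nu$ satisfies $\theta\ne0$, $H\ge H_*/2$ and
$\sigma\ge\sigma_*/2$. On this event the second test rejects. The first one rejects as
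well, unless $|X_T|\ge\alpha\sigma_*T^{H_*/2}/4$, and $X_T$ is bounded in probability.
\end{proof}

\section{Appendix}

\subsection{Distributions of the fractional Ornstein--Uhlenbeck process}

It is shown in the Appendix of \cite{KMR} that
$X_t\sim\mathcal N(x_0e^{\theta t},\sigma^2v(\theta,t))$, where
\[
v(\theta,t)=H\int_0^tu^{2H-1}\big(e^{\theta u}+e^{\theta(2t-u)}\big)\,du .
\]
Directly from this formula, for $t>0$,
\begin{gather}
\partial_\theta v>0,\qquad
v(\theta,t)=t^{2H}v(\theta t,1)=e^{2\theta t}v(-\theta,t),\qquad
v(\theta,t)\ge e^{\theta t}t^{2H},\label{eq:v1}\\
H\int_0^tu^{2H-1}e^{\theta u}du\le v(\theta,t)\le2H\int_0^tu^{2H-1}e^{\theta u}du
\qquad\text{for }\theta\le0.\label{eq:v2}
\end{gather}

\begin{lemma}\label{l:ratio}
For all $\nu\in\Theta$ and $R>0$, the variable $\zeta=X_T-e^{\theta(T-s)}X_s$ satisfies
$\P_\nu(|\zeta|\ge R|X_s|)\le3R^{-2/3}$.
\end{lemma}
\begin{proof}
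Let $\varsigma^2=\var X_s$. Since $B^H$ has stationary increments, $\zeta$ is centered
with variance $\sigma^2v(\theta,T-s)$. As $T-s\le s$, this is at most $2\varsigma^2$, by
\eqref{eq:v2} for $\theta\le0$ and by monotonicity in $t$ for $\theta\ge0$. So the
probability is at most
\[
\P\big(|\zeta|\ge\sqrt2\varsigma R^{1/3}\big)+\P\big(|X_s|\le\sqrt2\varsigma R^{-2/3}\big)
\le(1+2/\sqrt\pi)R^{-2/3}.\qedhere
\]
\end{proof}

\begin{lemma}\label{l:repr}
The representation \eqref{eq:repr} holds for every $\theta\ne0$.
\end{lemma}
\begin{proof}
By \cite{CKM}, the process $Y_t=\sigma\int_{-\infty}^te^{-|\theta|(t-u)}dB^H_u$ is
stationary with spectral density $\psi_\nu$, and
$Y_t=Y_0-|\theta|\int_0^tY_u\,du+\sigma B_t^H$ for $t\in\R$. For $\theta<0$ the
right-hand side of \eqref{eq:repr} therefore solves \eqref{eq:sde}. For $\theta>0$ use
$\tilde Y_t=Y_{-t}$. This process has the law of $Y$ and satisfies
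$\tilde Y_t=\tilde Y_0+\theta\int_0^t\tilde Y_u\,du+\sigma B^H_{-t}$, and $B^H_{-t}$ is
again a fractional Brownian motion.
\end{proof}

\begin{lemma}\label{l:KL}
Fix $x_0$, $H$ and $\sigma$. There is $C$ such that, for $T\ge1$ and $\theta\in\R$, the
laws on $C[0,T]$ satisfy $\mathrm{KL}(\P_0\|\P_\theta)\le C^2\theta^2T^2$. Consequently
$|\sqrt{\P_\theta(S)}-\sqrt{\P_0(S)}|\le C|\theta|T$ for every event $S$.
\end{lemma}
\begin{proof}
Apply Girsanov's theorem for fractional Brownian motion
\cite[Theorem~1 and Proposition~1]{TV} to $(X-x_0)/\sigma$. It states that the laws are
equivalent and that, under $\P_0$,
\[
\log\frac{d\P_\theta}{d\P_0}=\theta\int_0^TQ_t\,dB_t-\frac{\theta^2}2\int_0^TQ_t^2\,dt,
\qquad
Q_t=C_H\,t^{H-\frac12}\,I_{0+}^{\frac12-H}
\Big[u^{\frac12-H}\Big(\frac{x_0}\sigma+B^H_u\Big)\Big](t).
\]
Here $B$ is a Wiener process and $I_{0+}^{1/2-H}$ is the Riemann--Liouville integral, or
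derivative if $H>1/2$. Minkowski's inequality gives $\E Q_1^2<\infty$. For $H>1/2$ one
uses the Marchaud form of the derivative and the convergence of
$\int_0^1\|B^H_1-u^{1/2-H}B^H_u\|_{L^2}(1-u)^{-H-1/2}du$. By self-similarity,
$\E Q_t=t^{1/2-H}\E Q_1$ and $\var Q_t=t\var Q_1$. So the divergence
$\frac{\theta^2}2\int_0^T\E Q_t^2dt$ is at most $C^2\theta^2T^2$. Finally,
$(\sqrt{\P_\theta(S)}-\sqrt{\P_0(S)})^2\le\int(\sqrt{d\P_\theta}-\sqrt{d\P_0})^2
\le\mathrm{KL}(\P_0\|\P_\theta)$.
\end{proof}

\subsection{Linear functionals of the stationary process}

\begin{lemma}\label{l:proj}
The closed linear span of $\{Y_t,t\in\T\}$ contains a variable $\xi$ with
$\E\xi Y_t=e^{-at}$ for $t\in\T$. We have $\E\xi^2=\kappa^2\ge1/r(0)$. For an admissible
family $F$:
\begin{enumerate}[(i)]
\item $\kappa_F\to\kappa$, $\ell_F(Y)\to\xi/\kappa$ in $L^2$, and $\ell_F(r)=1/\kappa_F$;
\item $\ell_F(JY)$ is standard normal and tends to $0$ weakly in $L^2$, and
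$\ell_F(Jh)\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The even function $a/(\pi(a^2+\lambda^2)\psi_{\nu_+}(\lambda))$ is a multiple of
$|\lambda|^{2H_*-1}$, so it lies in $L^2(\psi_{\nu_+}d\lambda)$. Under the spectral
isometry it corresponds to a real variable $\bar\xi$ with $\E\bar\xi Y_t=e^{-a|t|}$ for
all $t\in\R$. Let $\xi$ and $\xi_F$ be the orthogonal projections of $\bar\xi$ onto the
closed spans of $\{Y_t,t\in\T\}$ and $\{Y_t,t\in F\}$. Then
$\xi_F=h_F^\top\Sigma^{-1}Y_F=\kappa_F\ell_F(Y)$ and $\E\xi_F^2=\kappa_F^2$. Since $Y$ is
continuous in $L^2$, $\xi_F\to\xi$ along every admissible family. This gives
$\E\xi^2=\kappa^2$ and the limits in $(i)$. Further, $1=(\E\xi Y_0)^2\le\kappa^2r(0)$ and
$\ell_F(r)=\E[Y_0\ell_F(Y)]=1/\kappa_F$.

The variable $\ell_F(JY)$ has the same law as $\ell_F(Y)$, so it is standard normal. For
fixed $t\in\R$, $\E[\ell_F(JY)Y_t]=\E[\ell_F(Y)Y_{T-t}]\to0$. Indeed, $\ell_F(Y)$
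converges in norm, and $Y_{T-t}\to0$ weakly because $r$ vanishes at infinity. Hence
$\ell_F(JY)\to0$ weakly, and $\ell_F(Jh)=\E[\bar\xi\,\ell_F(JY)]\to0$.
\end{proof}

The value of $\kappa$ comes from the classical extremal problem of Szeg\H o and Krein,
see \cite{GS,DM}. It is needed only to make $\Lambda$ explicit.

\begin{lemma}\label{l:kappa}
In the continuous case $\kappa^2r(0)=1/\sin(\pi H_*)$. In the discrete case, with
$\rho=e^{-a}$,
\[
\kappa^{-2}=(1-\rho^2)\exp\Big\{\frac1{2\pi}\int_{-\pi}^\pi
\frac{1-\rho^2}{|e^{i\lambda}-\rho|^2}\log\big(2\pi f(\lambda)\big)\,d\lambda\Big\}.
\]
\end{lemma}
\begin{proof}
By definition, $\kappa^2$ is the supremum of $|\sum c_te^{-at}|^2/\E|\sum c_tY_t|^2$ over
finite sums with $t\in\T$. In the continuous case write $\psi_{\nu_+}=|\Psi|^2$ on $\R$,
where $\Psi(w)=\sigma_*\sqrt{c_{H_*}}(-iw)^{1/2-H_*}/(a-iw)$ is an outer function in the
Hardy space $\mathcal H^2$ of the upper half-plane. By the Beurling--Lax theorem, the
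functions $\Psi(w)\sum c_te^{iwt}$ are dense in $\mathcal H^2$. Evaluation at $ia$ has
squared norm $1/(4\pi a)$ on this space. Hence
$\kappa^2=1/(4\pi a|\Psi(ia)|^2)=a^{2H_*}/(\pi\sigma_*^2c_{H_*})$, which is the claim.
In the discrete case argue in the same way in the unit disc, with the outer function of
modulus $\sqrt{2\pi f}$. It exists because $f$ is integrable and bounded away from $0$.
Evaluation at $\rho$ has squared norm $1/(1-\rho^2)$.
\end{proof}

\begin{lemma}\label{l:lip}
Write $\ell_{\nu,F^0}(x)=\sum_{t\in F^0}w_t(\nu)x_t$. For $\nu$ in a fixed neighborhood of
$\nu_-$,
\[
\sum_t|w_t(\nu)|\le Cm^C,\qquad\sum_t|w_t(\nu)-w_t(\nu_-)|\le Cm^C|\nu-\nu_-| .
\]
Moreover, $q_{\nu,T}\to q$ uniformly over $|\nu-\nu_-|\le C'T^{-1/4}$, for every $C'$.
\end{lemma}
\begin{proof}
By dominated convergence, $\nu\mapsto\psi_\nu\in L^1(\R)$ is continuously differentiable
where $\theta\ne0$. So on a small ball around $\nu_-$ the functions $r_\nu(t)$ and
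$e^{\theta t}$ and their gradients in $\nu$ are bounded uniformly in $t\ge0$. Since
$F^0\subset m^{-1}\mathbb Z$,
\[
\sum_{t,t'\in F^0}c_tc_{t'}r_\nu(t-t')\ge
\int_{2\pi m}^{4\pi m}\Big|\sum_tc_te^{i\lambda t}\Big|^2\psi_\nu(\lambda)\,d\lambda
\ge cm^{-2}\sum_tc_t^2 .
\]
Thus $\|\Sigma^{-1}\|\le Cm^2$. The dimension is at most $m^2+1$, and
$\kappa_{\nu,F^0}^2\ge1/r_\nu(0)\ge c$. Both bounds follow by differentiating
$\Sigma^{-1}h_{F^0}/\kappa_{\nu,F^0}$.

By \eqref{eq:repr}, the means and covariances of $X$ under $\P_\nu$ are also bounded and
Lipschitz on this ball, uniformly in time. Let $\nu_T-\nu_-=O(T^{-1/4})$. Then the mean
and covariance matrix of $(\ell_{\nu_T,F^0}(JX),\ell_{\nu_T,F^0}(X))$ under $\P_{\nu_T}$
differ from those for $\nu_-$ by $O(m^CT^{-1/4})$. By Lemma~\ref{l:limit},
$W_{\nu_T,F^0}(X)$ converges in law to $W$ under $\P_{\nu_T}$. Since $\eps\to0$ and $q$ is
the unique $(1-\alpha)$-quantile of $W$, we get $q_{\nu_T,T}\to q$.
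\end{proof}

\subsection{Empirical covariances and identification of the parameters}

Let $\eta$ be a centered stationary Gaussian sequence with covariances
$\gamma_j=\int_{-\pi}^\pi e^{ij\lambda}\varphi(\lambda)\,d\lambda$. Isserlis' formula and
Parseval's identity give
\begin{equation}\label{eq:isserlis}
\var\Big(\frac1N\sum_{k=2}^{N+1}\eta_k\eta_{k+j}\Big)\le\frac2N\sum_{l\in\mathbb Z}\gamma_l^2
\le\frac{4\pi}N\,\gamma_0\sup\varphi .
\end{equation}

\begin{lemma}\label{l:cover}
For all $\nu\in\Theta$ and $T\ge8$, $\P_\nu(X\notin G_\nu)\le\eps$.
\end{lemma}
\begin{proof}
Put $g=g_{\tau_\theta}$ and $\gamma_0=\gamma_0(\tau_\theta,\nu)$. Under $\P_\nu$ the
sequence $\eta_k$ computed from $X$ with $\tau=\tau_\theta$ is centered and stationary,
with spectral density $gf_\nu$. For $\theta\ne0$ this follows from \eqref{eq:repr}. For
$\theta=0$ it is the usual formula for the second differences of $\sigma B^H$.

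Let $0<\lambda\le\pi$ and $\pi/2\le\mu\le\pi$. We compare $gf_\nu$ at these two points term
by term. We have $g(\lambda)\le16$ and $g(\mu)\ge4$. For $l\ne0$ the ratio
$|\lambda+2\pi l|/|\mu+2\pi l|$ lies in $[1/2,2]$, so
$\psi_\nu(\lambda+2\pi l)\le8\psi_\nu(\mu+2\pi l)$. For $l=0$ we use
$|\tau_\theta|\le|\theta|/2$, which gives $g(\lambda)\le\lambda^2\min\{4,\theta^2+\lambda^2\}$.
Hence
\[
g(\lambda)\psi_\nu(\lambda)\le\sigma^2c_H\,\pi^{3-2H}\frac{4+\pi^2}{\theta^2+\pi^2},\qquad
g(\mu)\psi_\nu(\mu)\ge\sigma^2c_H\,\frac{2\pi^{1-2H}}{\theta^2+\pi^2}.
\]
As $\pi^2(4+\pi^2)/2<69$, we get $(gf_\nu)(\lambda)\le69\,(gf_\nu)(\mu)$. Integration over
$\pi/2\le|\mu|\le\pi$ yields $\sup gf_\nu\le69\gamma_0/\pi$. By \eqref{eq:isserlis},
$\var\hat\gamma_j(\tau_\theta,X)\le276\gamma_0^2/N$. Apply Chebyshev's inequality for
$j=0,\dots,m$.
\end{proof}

The next lemma shows that finitely many covariances determine $\bar\nu=(|\theta|,H,\sigma)$
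in a stable way, with no compactness restriction on $\nu$.

\begin{lemma}\label{l:ident}
There is an integer $L$, depending on $\nu_+$, such that for all $\nu\in\Theta$
\[
\min\{1,|\bar\nu-\nu_+|\}\le
L\max_{0\le j\le L}\big|\gamma_j(\tau_\theta,\nu)-\gamma_j(\tau_\theta,\nu_+)\big| .
\]
\end{lemma}
\begin{proof}
Both sides are even in $\theta$. Suppose that for each $L$ the inequality fails at some
$\nu_L$ with $\theta_L\ge0$. Then $\nu_L\ne\nu_+$. Put $\tau_L=\tau_{\theta_L}$.

\emph{Step 1: a subsequence of $\nu_L$ converges to $\nu_+$.} For $\lambda>0$ write
$\psi_\nu=D\chi_{b,H}$, where
\[
\chi_{b,H}(w)=\frac{w^{1-2H}}{b+(1-b)w^2},\qquad b=\frac{\theta^2}{1+\theta^2},\qquad
D=\frac{\sigma^2c_H}{1+\theta^2}.
\]
Let $(D_L,b_L,H_L)$ and $(D_*,b_*,H_*)$ correspond to $\nu_L$ and $\nu_+$. Along a
subsequence, $(\tau_L,b_L,H_L)\to(\tau,b,H)\in[0,1]^3$. The Fourier coefficients of the
even positive measures $g_{\tau_L}f_{\nu_L}d\lambda$ on the circle converge to those of
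$g_\tau f\,d\lambda$. So these measures converge weakly. Since $g_{\tau_L}\to g_\tau$
uniformly and $g_{\tau_L}\ge16\sin^4(\lambda/2)$, we get $f_{\nu_L}\to f$ in the sense of
distributions on $(0,2\pi)$. As $f_{\nu_L}\ge D_L/8$ on $[1,2]$, the sequence $D_L$ is
bounded. We may assume that $D_L\to D\ge0$.

For all $(b,H)\in[0,1]^2$ the function $\chi_{b,H}$ is holomorphic in
$\operatorname{Re}w>0$, and it is jointly continuous in $(b,H,w)$. It satisfies
$|\chi_{b,H}(w)|\le2|w|$ for $|w|\ge1$, $|\arg w|\le\pi/6$. By Cauchy's estimate,
$|\chi'''_{b,H}(w)|\le C|w|^{-2}$ for $|w|\ge2$, $|\arg w|\le\pi/12$, uniformly in $(b,H)$.
Therefore
\[
S_{b,H}(w)=\sum_{l\ge1}\big(\chi_{b,H}'''(2\pi l+w)-\chi_{b,H}'''(2\pi l-w)\big)
\]
is holomorphic in the strip $|\operatorname{Re}w|<2\pi$ and jointly continuous. On
$(0,2\pi)$ we have $f_{\nu_L}'''=D_L(\chi'''_{b_L,H_L}+S_{b_L,H_L})$. Passing to the limit,
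\[
D\chi'''_{b,H}-D_*\chi'''_{b_*,H_*}=D_*S_{b_*,H_*}-DS_{b,H}\quad\text{on }(0,2\pi).
\]
So $D\chi_{b,H}-D_*\chi_{b_*,H_*}$ extends holomorphically from
$0<\operatorname{Re}w<2\pi$ to the whole strip. In particular, it is bounded as $w\to ia$
from the right. But $\chi_{b_*,H_*}$ has a pole at $ia$. The pole can cancel only if $D>0$,
$b=b_*$ and
\[
D\,(ia)^{1-2H}=D_*\,(ia)^{1-2H_*}.
\]
Comparing arguments gives $H=H_*$, and then $D=D_*$. Thus $\nu_L\to\nu_+$.

\emph{Step 2: the derivative is injective.} Along a further subsequence,
$(\nu_L-\nu_+)/|\nu_L-\nu_+|$ tends to a unit vector. Let $\dot\psi$ and $\dot f$ be the
derivatives of $\psi_\nu$ and $f_\nu$ at $\nu_+$ in this direction. For each $j$, the
difference $\gamma_j(\tau_L,\nu_L)-\gamma_j(\tau_L,\nu_+)$ is $o(|\nu_L-\nu_+|)$. Since
$\nu\mapsto f_\nu\in L^1(-\pi,\pi)$ is differentiable at $\nu_+$, all Fourier coefficients
of $g_\tau\dot f$ vanish. So $\dot f=0$ on $(0,2\pi)$. For $w>0$,
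\[
\dot\psi(w)=\frac{w^{1-2H_*}}{a^2+w^2}\Big(u_1+u_2\log w+\frac{u_3}{a^2+w^2}\Big),
\]
where the real vector $(u_1,u_2,u_3)$ is the image of the direction under an invertible
triangular map, and so is nonzero. The series
$\sum_{l\ge1}(\dot\psi(2\pi l+w)+\dot\psi(2\pi l-w))$ is holomorphic in the strip and equals
$-\dot\psi$ on $(0,2\pi)$. As before, $\dot\psi$ must be bounded near $ia$. Absence of a
double pole gives $u_3=0$. Absence of a simple pole gives $u_1+u_2(\log a+i\pi/2)=0$, that
is, $u_1=u_2=0$. This is a contradiction.
\end{proof}

\begin{lemma}\label{l:local}
There are events $\Omega_T$, determined by $Y$, with $\P(\Omega_T)\ge1-CmT^{-1/2}$, on which
the following holds for large $T$. For every path $y$ with
$\sum_{k=1}^n(y_k-y_{k-1})^2\le T^{1/2}$ and every $\nu\in\Theta$,
\[
Y+y\in G_\nu\quad\Longrightarrow\quad|\bar\nu-\nu_+|\le CT^{-1/4}.
\]
\end{lemma}
\begin{proof}
Let $\Omega_T$ be the event that $\sum_{k=1}^n(Y_k-Y_{k-1})^2\le2n\,\E(Y_1-Y_0)^2$ and
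\[
|\hat\gamma_j(\tau,Y)-\gamma_j(\tau,\nu_+)|\le T^{-1/4}\qquad
\text{for }0\le j\le m,\ \tau\in\{-1,0,1\}.
\]
The function $\sin^2(\lambda/2)f(\lambda)$ is bounded. So \eqref{eq:isserlis} and
Chebyshev's inequality give the bound for $\P(\Omega_T)$. The difference above is a
quadratic polynomial in $\tau$, so on $\Omega_T$ it is at most $3T^{-1/4}$ for all
$|\tau|\le1$. By the Cauchy--Schwarz inequality, adding $y$ changes $\hat\gamma_j$ by at
most $CN^{-1}(T^{1/2}T^{1/4}+T^{1/2})$. Hence, on $\Omega_T$,
\[
|\hat\gamma_j(\tau,Y+y)-\gamma_j(\tau,\nu_+)|\le CT^{-1/4}\qquad
\text{for }0\le j\le m,\ |\tau|\le1 .
\]
Now let $Y+y\in G_\nu$. Since $\delta=O(mT^{-1/2})$, the condition with $j=0$ gives
$\gamma_0(\tau_\theta,\nu)\le\hat\gamma_0(\tau_\theta,Y+y)/(1-\delta)\le C$. Consequently
$|\gamma_j(\tau_\theta,\nu)-\gamma_j(\tau_\theta,\nu_+)|\le CT^{-1/4}$ for all $j\le m$.
For large $T$ we have $m\ge L$, and Lemma~\ref{l:ident} completes the proof.
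\end{proof}

\end{document}
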